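# A Short Convergence Proof for the Model Function Based Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malitsky and Ochs extended the Conditional Gradient Method with Armijo line search to non-smooth non-convex objectives that admit convex model functions. Their main theorem states that all limit points are stationary and that the objective values converge to the value at these points. We give a shorter, direct proof under the same assumptions. It compares the accepted step size with one trial step size that is held fixed over all iterations. The resulting inequality replaces the central part of the original proof, which consists of a boundedness estimate, the extraction of a subsequence, and an argument by contradiction. Summing the same inequality gives a convergence rate that does not involve the accepted step sizes.

## 1 Introduction

The Conditional Gradient Method [5] minimizes a linearization of the objective $f$ over a compact convex set $C$ and moves towards the minimizer. Malitsky and Ochs [8] allow any convex *model function* $f_{\bar x}$ in place of the linearization at $\bar x$, provided that the model error is $o(\|x-\bar x\|)$ uniformly in $\bar x$. One iteration computes an approximate minimizer $y_k$ of $f_{x_k}$ and sets
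$$
x_{k+1}=x_k+\gamma_k(y_k-x_k).
$$
The step size $\gamma_k$ is reduced until $f$ drops by at least $\rho\gamma_k\Delta_k$, where $\rho\in(0,1)$ and $\Delta_k=f_{x_k}(x_k)-f_{x_k}(y_k)$.

This rule immediately gives $\gamma_k\Delta_k\to0$. The work lies in showing that $\Delta_k\to0$, because $\gamma_k$ may be arbitrarily small. The usual proofs either follow a subsequence on which $\gamma_k$ vanishes or establish a lower bound on $\gamma_k$.

Neither is necessary. Fix any step size $t$ from the list of the line search. If $t\le\gamma_k$, the decrease of $f$ controls $\Delta_k$. If $t>\gamma_k$, then $t$ was rejected, and the model error controls $\Delta_k$. Thus, in every iteration,
$$
\Delta_k\le\frac{f(x_k)-f(x_{k+1})}{\rho t}+\frac{r(t)}{1-\rho},
$$
where $r(t)$ is independent of $k$ and tends to zero with $t$. It remains to let $k\to\infty$ and then $t\to0$.

## 2 Contributions and Related Work

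The model function framework comes from Drusvyatskiy, Ioffe and Lewis [4]. It was combined with Armijo's line search [1] by Ochs, Fadili and Brox [9] for Bregman proximal steps, and by Malitsky and Ochs [8] for Conditional Gradient steps. Our contribution is a *simpler proof of the main theorem of* [8] (Theorem 6 there), *at full strength*. General growth functions, extended-valued objectives and inexact subproblems are all retained. The proof uses no result from the literature.

The proof of $\Delta_k\to0$ in [8, Sec. A.3] follows [9, Prop. 20]. It bounds $(\Delta_k)$ with the help of exact model minimizers, extracts a convergent subsequence, and supposes that its limit is positive. It then deduces that $\gamma_k\to0$ along the subsequence, so that $\gamma_k/\delta$ is eventually a rejected step size, where $\delta$ is the backtracking factor. This leads to a contradiction. Such subsequence arguments are classical [2, Sec. 2.2]. They persist in recent analyses of related methods by Zeng et al. [14] and Yagishita [13, Thm. 3.1], whose assumptions differ from ours. We *replace this whole chain by the inequality above*.

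The closest direct argument we know is that of Burke and Engle [3, Thm. 4.1] for convex-composite problems. Their model error is quadratic, so they can solve the inequality satisfied by a rejected step size and bound $\gamma_k$ from below in terms of $\Delta_k$. For a general modulus of continuity this route needs a generalized inverse, as in the analysis of smooth problems by Ortega and Rheinboldt [10, Sec. 14.2]. Our proof inverts nothing and needs no lower bound on $\gamma_k$.

The ingredients are known. The estimate for a rejected step size and the final passage to a limit point are those of [8], in condensed form. The use of one trial step size for many iterates is familiar from Polak's analysis near a non-stationary point [11]. Inequalities with a free step size are standard for the smooth method with exact line search or prescribed steps [7, 12]. Our observation is that Armijo backtracking satisfies an inequality of this kind for every trial step size, and that this suffices for the theorem.

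## 3 Model Minimization with Backtracking

We recall the setting of [8]. The problem is
$$
\min_{x\in C}f(x). \tag{1}
$$

**Assumption 1.** The set $C\subset\mathbb R^N$ is non-empty, convex and compact. The function $f\colon\mathbb R^N\to(-\infty,+\infty]$ is proper, lower semi-continuous (lsc) and bounded below, and $\operatorname{dom}f\subset C$.

A *growth function* is a continuous map $\omega\colon\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(s)/s\to0$ as $s\searrow0$.

**Assumption 2 (models).** There is a growth function $\omega$ such that every $\bar x$ has a proper lsc convex model $f_{\bar x}$ with $\operatorname{dom}f_{\bar x}=\operatorname{dom}f$ and
$$
|f(x)-f_{\bar x}(x)|\le\omega(\|x-\bar x\|)\qquad\text{for all }x\in\operatorname{dom}f .
$$

In particular, $\operatorname{dom}f$ is convex and $f_{\bar x}(\bar x)=f(\bar x)$.

A point $\bar x\in\operatorname{dom}f$ is *stationary* for (1) if $0$ is a Fréchet subgradient of $f$ at $\bar x$, that is, if $f(x)\ge f(\bar x)+o(\|x-\bar x\|)$. Since $\omega(s)=o(s)$, a sufficient condition is
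$$
f(\bar x)\le f(x)+\omega(\|x-\bar x\|)\qquad\text{for all }x\in\operatorname{dom}f. \tag{2}
$$

> **Algorithm 1** ([8, Algorithms 1 and 2]).
>
> **Initialization:** Choose $x_0\in\operatorname{dom}f$, $\rho,\delta\in(0,1)$ and $\tilde\gamma\in(0,1]$. The set of *trial step sizes* is $T:=\{\tilde\gamma\delta^j\mid j=0,1,2,\dots\}$.
>
> **Update** ($k\ge0$):
>
> - Pick $y_k\in C$ with positive *model improvement*
> $$\Delta_k:=f_{x_k}(x_k)-f_{x_k}(y_k)>0 .$$
> Stop if there is no such point.
> - Let $\gamma_k$ be the largest $t\in T$ that satisfies
> $$f\big(x_k+t(y_k-x_k)\big)\le f(x_k)-\rho t\Delta_k, \tag{ALS}$$
> and set $x_{k+1}=x_k+\gamma_k(y_k-x_k)$.

The condition $x_0\in\operatorname{dom}f$ is explicit in [9] and implicit in [8]: without it, the right-hand side of (ALS) is undefined. By induction, $\Delta_k>0$ and (ALS) keep all $y_k$ and $x_k$ in $\operatorname{dom}f$, so each $\Delta_k$ is finite.

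**Assumption 3 (accuracy of $y_k$).** For some sequence $\varepsilon_k\searrow0$, we have $f_{x_k}(y_k)\le f_{x_k}(x)+\varepsilon_k$ for all $x\in C$ and all $k$.

### 3.1 Analysis of the Method

Assumptions 1 and 2 are in force throughout. With $D:=\operatorname{diam}C$, define
$$
r(t):=\frac1t\max_{0\le s\le tD}\omega(s),\qquad t>0 .
$$
Then $r(t)\to0$ as $t\searrow0$. Indeed, for any $\eta>0$ we have $\omega(s)\le\eta s$ for small $s$, and hence $r(t)\le\eta D$ for small $t$.

#### 3.1.1 Termination of the Line Search

A small step size can be rejected only when the model improvement is small.

**Proposition 1.** *If $t\in T$ violates* (ALS) *in iteration $k$, then $(1-\rho)\Delta_k<r(t)$. In particular, $\gamma_k$ is well defined.*

See Section A.1 for the proof.

#### 3.1.2 Termination of the Method

The next statement covers finite runs. It is not needed for the asymptotic analysis.

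**Proposition 2.** *If Algorithm 1 stops at $x_k$, then $x_k$ is stationary for* (1).

See Section A.2 for the proof.

#### 3.1.3 Asymptotic Behavior

We now state the main theorem of Malitsky and Ochs [8, Thm. 6].

**Theorem 3 (stationarity of limit points).** *Suppose that Assumptions 1–3 hold and that Algorithm 1 generates the sequence $(x_k)_{k\in\mathbb N}$. Then this sequence has a limit point. Each limit point $\tilde x$ is stationary for* (1)*, and $f(x_k)\to f(\tilde x)$ as $k\to\infty$.*

See Section A.3 for the proof.

**Remark 4.** The rate in [8, Rem. 8] is expressed through $\sum_k\gamma_k$, which is not known in advance. Inequality (4) in Section A.3 does not use Assumption 3, and its first term telescopes. Summing it over the first $n\ge1$ iterations gives
$$
\frac1n\sum_{k=0}^{n-1}\Delta_k\le\frac{f(x_0)-\inf f}{\rho\,t\,n}+\frac{r(t)}{1-\rho}\qquad\text{for every }t\in T. \tag{3}
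$$

## 4 An Example of a Growth Function

**Example 5 (power growth).** Let $\omega(s)=Ls^{1+\alpha}$ with $L,\alpha>0$. This covers the additive composite and Gauss–Newton models of [8, Sec. 4] when the linearized map has an $\alpha$-Hölder continuous derivative. Here $r(t)=LD^{1+\alpha}t^\alpha$.

Put $\theta=n^{-1/(1+\alpha)}\in(0,1]$ and choose $t\in T$ with $\delta\tilde\gamma\theta<t\le\tilde\gamma\theta$. Then (3) yields
$$
\min_{0\le k<n}\Delta_k\le\left(\frac{f(x_0)-\inf f}{\rho\delta\tilde\gamma}+\frac{LD^{1+\alpha}\tilde\gamma^{\alpha}}{1-\rho}\right)n^{-\alpha/(1+\alpha)} .
$$
The algorithm uses neither $L$ nor $\alpha$. The order agrees with the one obtained, under other step size rules, for smooth problems with $\alpha=1$ [7] and for additive composite problems [6].

## 5 Conclusion

Comparing the Armijo step size with a fixed trial step size removes the accepted step sizes from the convergence analysis. One inequality then shows that the model improvement vanishes, and one passage to the limit gives both stationarity and convergence of the objective values to the value at the limit point. The same inequality provides an explicit bound on the average model improvement for every growth function.

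## A Proofs

### A.1 Proof of Proposition 1

Let $z=(1-t)x_k+ty_k\in\operatorname{dom}f$, so that $\|z-x_k\|\le tD$. The failure of (ALS), Assumption 2 and the convexity of $f_{x_k}$ give, in this order,
$$
f(x_k)-\rho t\Delta_k<f(z)\le f_{x_k}(z)+t\,r(t)\le f(x_k)-t\Delta_k+t\,r(t).
$$
Hence $(1-\rho)\Delta_k<r(t)$. Since $\Delta_k>0$ and $r(t)\to0$, all small $t\in T$ satisfy (ALS). ∎

### A.2 Proof of Proposition 2

If the algorithm stops, then $x_k$ minimizes $f_{x_k}$ over $C$. For all $x\in\operatorname{dom}f$, therefore,
$$
f(x_k)=f_{x_k}(x_k)\le f_{x_k}(x)\le f(x)+\omega(\|x-x_k\|),
$$
which is (2). ∎

### A.3 Proof of Theorem 3

The iterates lie in the compact set $C$, so they have a limit point. By (ALS) and the lower bound on $f$, the values $f(x_k)$ decrease to some $f_*\in\mathbb R$.

**Comparison with a fixed step size.** Fix $t\in T$. If $t\le\gamma_k$, then $\rho t\Delta_k\le\rho\gamma_k\Delta_k\le f(x_k)-f(x_{k+1})$. If $t>\gamma_k$, then $t$ violates (ALS), and $(1-\rho)\Delta_k<r(t)$ by Proposition 1. Both upper bounds are non-negative, so for every $k$,
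$$
0<\Delta_k\le\frac{f(x_k)-f(x_{k+1})}{\rho t}+\frac{r(t)}{1-\rho}. \tag{4}
$$
Thus $\limsup_k\Delta_k\le r(t)/(1-\rho)$. Letting $t\to0$ in $T$ gives $\Delta_k\to0$.

**Passage to a limit point.** For every $x\in\operatorname{dom}f$, Assumptions 3 and 2 give
$$
f(x_k)=f_{x_k}(y_k)+\Delta_k\le f(x)+\omega(\|x-x_k\|)+\varepsilon_k+\Delta_k .
$$
Let $\tilde x$ be any limit point, and pass to the limit along a subsequence converging to it. As $f$ is lsc and $\omega$ is continuous,
$$
f(\tilde x)\le f_*\le f(x)+\omega(\|x-\tilde x\|)\qquad\text{for all }x\in\operatorname{dom}f .
$$
So $\tilde x$ lies in $\operatorname{dom}f$ and is stationary by (2). The choice $x=\tilde x$ gives $f_*=f(\tilde x)$. ∎

## References

Statement numbers refer to the arXiv versions, where these are listed.

[1] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 16(1):1–3, 1966.

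[2] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, 2nd edition, 1999.

[3] J. V. Burke and A. Engle. Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218, 2018.

[4] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. arXiv:1610.03446, 2016.

[5] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3(1–2):95–110, 1956.

[6] M. Ito, Z. Lu, and C. He. A parameter-free conditional gradient method for composite minimization under Hölder condition. *J. Mach. Learn. Res.*, 24(166):1–34, 2023.

[7] S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

[8] Y. Malitsky and P. Ochs. Model function based conditional gradient method with Armijo-like line search. In *ICML*, pages 4891–4900, 2019. arXiv:1901.08087.

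[9] P. Ochs, J. Fadili, and T. Brox. Non-smooth non-convex Bregman minimization: unification and new algorithms. arXiv:1707.02278, 2017.

[10] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[11] E. Polak. *Computational Methods in Optimization: A Unified Approach*. Academic Press, 1971.

[12] S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank–Wolfe methods for nonconvex optimization. In *54th Annual Allerton Conference on Communication, Control, and Computing*, 2016.

[13] S. Yagishita. Convergence of linesearch-based generalized conditional gradient methods without smoothness assumptions. arXiv:2505.01092, 2025.

[14] L. Zeng, Y. Zhang, G. Li, T. K. Pong, and X. Wang. Frank–Wolfe-type methods for a class of nonconvex inequality-constrained problems. arXiv:2112.14404, 2021.
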